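# A Trade-off between the Number of Variables and the Matrix Order of Copositive Relaxations for Random Binary Quadratic Optimization Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Arima, Kim and Kojima expressed the minimum of a quadratic function of $r$ binary variables as the supremum of a copositive program with two variables and a matrix of order $2r+1$. The supremum need not be attained. We determine, up to a constant factor, how many variables restore attainment for a typical objective function. We consider the duals of completely positive relaxations whose constraints are independent of the objective function and whose objective matrix is linear in it. The relaxation must be exact or represent each binary vector by a rank-one matrix. Let the objective function have independent standard Gaussian coefficients in $\pm1$ variables, and let the order $n$ lie between $2r+1$ and $(1-\gamma)r(r+1)/2$ for a fixed $\gamma>0$. Then $\Theta(r/\log(n/r))$ variables are necessary and sufficient. Below a small constant times this number, with probability $1-e^{-\Omega(r)}$, the minimum is not attained by the dual and multipliers of size $\lambda$ leave an error $\Omega(1/\lambda)$. The restriction on $n$ is needed, since two variables suffice at order $r(r+1)/2+r+1$.

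**Key words.** Binary quadratic optimization, copositive programming, completely positive programming, Lagrangian relaxation, dual attainment, lower bound.

**AMS Classification.** 90C20, 90C25, 90C46

## 1 Introduction

Burer [3] reformulated linearly constrained quadratic optimization problems (QOPs) in continuous and binary variables as completely positive programming (CPP) problems. Arima, Kim and Kojima [1] reduced the number of equality constraints in this reformulation to two. The dual is then a copositive programming (CP) problem in two variables, one of which acts as a penalty parameter $\lambda$. When the feasible region is bounded, the resulting lower bound converges to the optimal value as $\lambda\to\infty$. This simplification underlies the Lagrangian-DNN method of Kim, Kojima and Toh [12].

It was also observed in [1] that the two-variable CP may have no optimal solution. In the example given there, the error is exactly $1/\lambda$ for $\lambda>1$. Bomze, Cheng, Dickinson and Lisser [2] compared several aggregated formulations and their duals. Cifuentes, Dey and Xu [5] gave a bounded instance in which even Burer's full dual is not attained. These results concern particular formulations. They leave open whether another penalty function, a moderately larger matrix or a few more multipliers would give attainment for most objective functions.

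We study this question for QOPs in $r$ binary variables with no other constraint. We admit every CPP relaxation whose constraints do not depend on the objective function and whose objective matrix depends on it linearly, provided that it is exact or represents each binary vector by a rank-one matrix. The exact ones are lifts of the cut polytope in the sense of Gouveia, Parrilo and Thomas [8]. No bound is placed on the size of the coefficients. The known lower bounds for linear and semidefinite lifts [7, 13] do not apply, since completely positive lifts of order $2r+1$ exist.

Let $n$ be the matrix order and $k$ the number of dual variables, and suppose that $2r+1\le n\le(1-\gamma)r(r+1)/2$. We show that $k\asymp r/\log(n/r)$ is the threshold for a Gaussian objective function. Above a constant multiple of this number, an explicit CP attains the optimal value with probability one. Below another constant multiple, every admitted CP fails to attain it with probability exponentially close to one, and its error is at least of order $1/\lambda$. For instance, enlarging the matrix to order $r^{1.99}$ still leaves a need for $\Omega(r/\log r)$ variables, whereas two suffice at order $r(r+1)/2+r+1$. When the objective matrix comes from a linear substitution, as in [1], we also find the leading constant of the threshold for $n/r\to\infty$ and $\log n=o(r)$.

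The proof of the lower bound shows that a cut vector which can be certified for many objective functions lies on one of $\binom nk$ algebraic cones of small dimension and degree. A Gaussian integral over such a cone produces a tangent space that passes close to many of its cut vectors. Concentration of measure on the cube then limits their number. Using the degree of a variety for a lower bound goes back to Strassen [16], and the Gaussian integral is modeled on Huisken's monotonicity formula [11]. The constructions use the standard exactness argument for augmented Lagrangians [15].

Section 2 fixes the notation. Section 3 contains the lower bound (Theorem 3.1), the constructions (Theorem 3.2) and the resulting trade-off (Theorem 3.4). Theorem 3.1 is proved in Section 4, and Section 5 discusses what remains open.

## 2 Notation and symbols

$$
\begin{array}{rcl}
\mathbb S^n&=&\text{the real symmetric matrices of order }n,\text{ with }Y\bullet X=\operatorname{trace}YX,\\
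\mathcal C&=&\{M\in\mathbb S^n: x^TMx\ge0\text{ for all }x\in\mathbb R^n_+\},\\
\mathcal C^*&=&\text{the finite sums of matrices }xx^T\text{ with }x\in\mathbb R^n_+,\\
\mathbb C&=&\text{the complex numbers},\\
S&=&\{s=(s_0,s_1,\dots,s_r)\in\{-1,1\}^{r+1}: s_0=1\},\\
D&=&r(r+1)/2,\\
\operatorname{off}Y&=&(Y_{ij})_{0\le i<j\le r}\in\mathbb R^D\text{ for }Y\in\mathbb S^{r+1},\\
\hat s&=&\operatorname{off}(ss^T)\text{ (the cut vector of }s\in S),\\
\operatorname{supp}x&=&\{i:x_i\ne0\}.
\end{array}
$$

Norms and distances are Euclidean, and $e_i$ is the $i$th unit vector. We assume $r\ge2$.

## 3 Main results

### 3.1 Binary QOPs and their CPP relaxations

After the substitution $s_i=1-2u_i$, minimizing a quadratic function of $u\in\{0,1\}^r$ is, up to an additive constant, the problem

$$\zeta^*(\theta)=\min\{\theta^T\hat s: s\in S\},\qquad\theta\in\mathbb R^D.\tag{1}$$

A *relaxation of order $n$ with $k$ variables* consists of matrices $H_0,\dots,H_{k-1}\in\mathbb S^n$ and a linear map $Q:\mathbb R^D\to\mathbb S^n$. They define the primal-dual pair

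$$\text{minimize }\ Q(\theta)\bullet X\quad\text{subject to }\ X\in\mathcal C^*,\ H_0\bullet X=1,\ H_j\bullet X=0\ (1\le j<k),\tag{2}$$

$$\text{maximize }\ y_0\quad\text{subject to }\ Q(\theta)-H_0y_0+\sum_{j=1}^{k-1}H_jy_j\in\mathcal C.\tag{3}$$

We require that each $s\in S$ have a feasible solution $X_s$ of (2) with $Q(\theta)\bullet X_s=\theta^T\hat s$ for all $\theta$. Thus $y_0\le\zeta^*(\theta)$ for every feasible solution $y$ of (3). The following conditions will be used.

(a) Every $X_s$ has rank one.

(b) The optimal value of CPP (2) is $\zeta^*(\theta)$ for every $\theta$.

(c) There are an $(r+1)\times n$ matrix $B$ and vectors $x^s\in\mathbb R^n_+$ such that $X_s=x^s(x^s)^T$, $Bx^s=s$ and $x^TQ(\theta)x=\sum_{i<j}\theta_{ij}(Bx)_i(Bx)_j$.

Condition (c) is a special case of (a). The pair (10), (12) of [1] has $n=2r+1$ and $k=2$, with $x=(x_0,u,v)$ and

$$x^TH_0x=x_0^2,\qquad x^TH_1x=g_0(x):=\sum_{i=1}^r\big((u_i+v_i-x_0)^2+u_iv_i\big).\tag{4}$$

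Up to a shift of $y_0$ that accounts for the additive constant, it satisfies all three conditions. The one-variable CP of [1] is obtained by fixing $y_1=\lambda$.

We say that $\theta$ is *certified* if (3) has a feasible solution with $y_0=\zeta^*(\theta)$. We say that $\theta$ is *slow* if there is a $\kappa>0$, depending on $\theta$ and the relaxation, such that

$$\zeta^*(\theta)-y_0\ \ge\ \frac{\kappa}{1+\|y\|}\quad\text{for every feasible solution }y\text{ of (3)}.\tag{5}$$

A slow $\theta$ is not certified. Moreover, its error is $\Omega(1/\lambda)$ whenever $y_1,\dots,y_{k-1}$ are $O(\lambda)$, because $y_0$ is bounded once the error is at most one.

All probabilities involving $\theta$ refer to the standard Gaussian distribution on $\mathbb R^D$. The optimal solution of (1) is then unique with probability one. It is uniformly distributed on $S$, since the sign changes $\theta_{ij}\mapsto s_is_j\theta_{ij}$ preserve the distribution.

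### 3.2 A lower bound

**Theorem 3.1.** *Consider a relaxation of order $n$ with $k$ variables.*

*(i) Assume that condition (a) or (b) holds, and that $n\le(1-\gamma)D$ with $0<\gamma<1$. Then*
$$\Pr[\theta\text{ is not slow}]\ \le\ \binom{n+k}{k}^{33/\gamma}\exp\Big(-\frac{\gamma^2r}{2048}\Big).$$

*(ii) Assume that condition (c) holds. Then, for any $n$,*
$$\Pr[\theta\text{ is not slow}]\ \le\ \binom{n+k}{k}2^{k-r}.$$

Assertion (i) is the main result. It allows the objective function to be represented by any matrix $Q(\theta)$ that is linear in $\theta$ and takes the right values. Assertion (iv) below shows that this freedom can be decisive.

### 3.3 Relaxations that meet the lower bound

**Theorem 3.2.**

*(iii) For every positive integer $b$, there is a relaxation of order at most $1+r2^b/b$ with $2+\lceil r/b\rceil$ variables that satisfies (a), (b) and (c). It certifies every $\theta$ for which (1) has a unique optimal solution.*

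*(iv) There is a relaxation of order $D+r+1$ with two variables that satisfies (a) and (b) and certifies every $\theta$.*

In both constructions, $x^TH_0x=x_0^2$ and $X_s=x^s(x^s)^T$ for distinct vectors $x^s\in\mathbb R^n_+$ with $x^s_0=1$. Let

$$\rho_s(x)=\|x-x^s\|^2+\sum_{i\notin\operatorname{supp}x^s}x_i .$$

We call a quadratic form $g$ a *penalty* if it has the following two properties.

- It is nonnegative on $\mathbb R^n_+$, and its zeros there are exactly the nonnegative multiples of the $x^s$.
- For some $c>0$ and every $s$, we have $g(x)\ge c\rho_s(x)$ for all $x\in\mathbb R^n_+$ near $x^s$ with $x_0=1$.

If $H_1$ is the matrix of a penalty, then every feasible solution of (2) is a convex combination of the $X_s$, so (b) holds.

**Lemma 3.3.** *Let $g$ be a penalty and $f$ a quadratic form. Suppose that, for each $s$, either $f(x^s)>0$, or $f(x^s)=0$ and $\partial_if(x^s)=0$ for all $i\in\operatorname{supp}x^s\setminus\{0\}$. Then $f+\lambda g\ge0$ on $\mathbb R^n_+$ for all large $\lambda$.*

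*Proof.* By Taylor's formula, there is a constant $C$ such that $f(x)\ge-C\rho_s(x)$ for $x\in\mathbb R^n_+$ near $x^s$ with $x_0=1$. By homogeneity, $f+\lambda g\ge0$ for large $\lambda$ on a relatively open neighborhood of the zeros of $g$ in the standard simplex. On the rest of the simplex, $g$ has a positive lower bound and $f$ is bounded. ∎

*Proof of (iii).* Split $\{1,\dots,r\}$ into $\lceil r/b\rceil$ nonempty blocks $I_t$ of size at most $b$. Besides $x_0$, use one coordinate $x_{t,\omega}$ for each block $t$ and each $\omega\in\{-1,1\}^{I_t}$. Since $2^j/j$ is nondecreasing on the positive integers, the order is at most $1+r2^b/b$. Let $x^s_{t,\omega}$ be $1$ if $\omega$ is the restriction of $s$ to $I_t$, and $0$ otherwise. Define $Q$ as in (c), with $(Bx)_0=x_0$ and $(Bx)_i=\sum_\omega\omega_ix_{t,\omega}$ for $i\in I_t$. Put

$$\ell_t(x)=\sum_\omega x_{t,\omega}-x_0,\qquad g(x)=\sum_t\Big(\ell_t(x)^2+\sum_{\{\omega,\omega'\}:\,\omega\ne\omega'}x_{t,\omega}x_{t,\omega'}\Big).$$

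Let $H_1$ and $H_{1+t}$ be the matrices of $g$ and $x_0\ell_t$, respectively.

The form $g$ is nonnegative on $\mathbb R^n_+$ and has the required zeros. Take $x\ge0$ near $x^s$ with $x_0=1$. In block $t$, let $1+\delta$ be the coordinate that equals one at $x^s$, and let $m$ be the sum of the others. The block contributes at least $(\delta+m)^2+m/2$ to $g$. For small $m$, this is at least $(\delta^2+m)/4$. Hence $g$ is a penalty.

Let $s$ be the unique optimal solution of (1), and let

$$f(x)=x^TQ(\theta)x-\zeta^*(\theta)x_0^2+\sum_ty_{1+t}\,x_0\ell_t(x).$$

Then $f(x^s)=0$, and $f(x^{s'})>0$ for $s'\ne s$. Each block has exactly one coordinate in $\operatorname{supp}x^s$. Choose $y_{1+t}$ so that the corresponding partial derivative of $f$ vanishes at $x^s$. Lemma 3.3 now supplies $y_1=\lambda$. ∎

*Proof of (iv).* Use the coordinates $x_0,u,v$ of (4) and $z_{ij}$ $(1\le i<j\le r)$. Define $x^s$ by $u_i=(1-s_i)/2$, $v_i=1-u_i$ and $z_{ij}=u_iu_j$. The case $b=1$ above shows that $g_0$ is a penalty in $(x_0,u,v)$. We claim that

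$$g=\Lambda g_0+\sum_{i<j}p_{ij},\qquad p_{ij}=(z_{ij}-u_i)(z_{ij}-u_j)+2z_{ij}(v_i+v_j),$$

is a penalty for large $\Lambda$. It vanishes at every $x^s$.

Let $x_0=1$, let $(u,v)\ge0$ be near its value at $x^s$, and let $z\ge0$ be arbitrary. If $z^s_{ij}=1$, then
$$p_{ij}\ge\tfrac12\big((z_{ij}-1)^2-(u_i-1)^2-(u_j-1)^2\big).$$
If $z^s_{ij}=0$, then $2v_i+2v_j-u_i-u_j$ is near $1$ or $4$, so $p_{ij}\ge z_{ij}^2+z_{ij}/2$. Thus $g\ge c\rho_s$ on this set, for some $c>0$, when $\Lambda$ is large.

If $(x_0,u,v)$ lies in the standard simplex outside the corresponding neighborhoods, then $g_0$ has a positive lower bound and $p_{ij}\ge-1/4$. Hence $g>0$ there for large $\Lambda$. Finally, $g=\|z\|^2$ if $(x_0,u,v)=0$. The claim follows by homogeneity.

Let $H_1$ be the matrix of $g$. Write $\theta^T\hat s=\beta_0+\sum_i\beta_iu_i+\sum_{i<j}\beta_{ij}u_iu_j$, where $\beta$ is linear in $\theta$, and set

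$$x^TQ(\theta)x=\beta_0x_0^2+\sum_i\beta_i(2x_0u_i-u_i^2)+\sum_{i<j}\beta_{ij}(2x_0z_{ij}-z_{ij}^2).$$

At every $x^s$, this form equals $\theta^T\hat s$ and its partial derivatives indexed by $\operatorname{supp}x^s\setminus\{0\}$ vanish. Apply Lemma 3.3 to $x^TQ(\theta)x-\zeta^*(\theta)x_0^2$. ∎

Combining the two theorems gives the trade-off.

**Theorem 3.4.** *Let $n\ge2r+1$ and $k_0=r/\log_2(n/r)$. Consider relaxations of order at most $n$.*

*(v) Some relaxation with $2+\lceil r/\lfloor\log_2(n/r)\rfloor\rceil$ variables satisfies (a), (b) and (c) and certifies $\theta$ with probability one.*

*(vi) For every $\gamma\in(0,1)$, there is a $c(\gamma)>0$ with the following property. If $n\le(1-\gamma)D$, then for every relaxation with at most $c(\gamma)k_0$ variables that satisfies (a) or (b), $\theta$ is slow with probability at least $1-\exp(-\gamma^2r/4096)$.*

*(vii) Fix $\delta\in(0,1)$, and let $r\to\infty$ and $n/r\to\infty$. For every relaxation with at most $(1-\delta)k_0$ variables that satisfies (c), $\theta$ is slow with probability at least $1-2^{-\delta r+o(r)}$.*

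The number of variables in (v) is $O(k_0)$ in the range of (vi). It is $(1+o(1))k_0$ when $n/r\to\infty$ and $\log n=o(r)$.

*Proof.* For (v), take $b=\lfloor\log_2(n/r)\rfloor$ in (iii). The order is $2r+1$ if $b=1$, and at most $1+n/2$ otherwise.

For $k\le r$, we have

$$\ln\binom{n+k}k\le k\ln\frac{2en}{k}=k\ln\frac nr+k\ln\frac{2er}k.\tag{6}$$

If $k\le ck_0$ with $c\le1$, then $k\le cr$, and (6) is at most $r\,(c+c\ln(2e/c))$. The factor in parentheses tends to zero with $c$, so (vi) follows from (i). In (vii) we have $k=o(r)$, so (6) is at most $(1-\delta)r\ln2+o(r)$, and (ii) applies. ∎

## 4 Proof of Theorem 3.1

Define a linear map $\phi:\mathbb S^n\to\mathbb R^D$ and a symmetric bilinear map $\Phi:\mathbb R^n\times\mathbb R^n\to\mathbb R^D$ by

$$\theta^T\phi(X)=Q(\theta)\bullet X,\qquad\theta^T\Phi(a,x)=a^TQ(\theta)x\qquad(\theta\in\mathbb R^D).$$

For each $s$, fix a decomposition $X_s=\sum_{x\in V_s}xx^T$, where $V_s$ is a finite family of nonzero vectors in $\mathbb R^n_+$. Under (a) or (c), we take a single vector. Then

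$$\hat s=\phi(X_s)=\sum_{x\in V_s}\Phi(x,x).\tag{7}$$

For uniformly random $s$, the coordinates of $\hat s$ are orthonormal random variables. Hence the cut vectors span $\mathbb R^D$, the map $\phi$ is onto, and $n\ge r$.

### 4.1 Reduction to a rank condition

Call $s$ *flat* if, for every $x\in V_s$, the vectors $\Phi(e_i,x)$ $(i\in\operatorname{supp}x)$ span a space of dimension at most $k$.

**Lemma 4.1.** *The probability that $\theta$ is not slow is at most the fraction of flat vectors in $S$.*

*Proof.* Suppose that $s$ is not flat. Then, for some $x\in V_s$ with support $I$, the linear map $\theta\mapsto(Q(\theta)x)_I$ has rank greater than $k$. The vectors $(H_jx)_I$ $(0\le j<k)$ span a space $U$ of dimension at most $k$. Hence $(Q(\theta)x)_I\notin U$ for all $\theta$ outside a proper subspace.

For such a $\theta$, choose $w$ supported in $I$ such that $w^TH_jx=0$ for all $j$ and $w^TQ(\theta)x=-\beta<0$. By scaling $w$, we may assume that $x+w\ge0$. Let $y$ be feasible for (3), and let $M\in\mathcal C$ be the matrix in its constraint. Then

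$$x^TMx\le M\bullet X_s=\theta^T\hat s-y_0,\qquad w^TMx=-\beta,\qquad w^TMw\le C(1+\|y\|),$$

where $C\ge\beta$ does not depend on $y$. For $0\le t\le1$,

$$0\le(x+tw)^TM(x+tw)\le\theta^T\hat s-y_0-2t\beta+t^2C(1+\|y\|).$$

Taking $t=\beta/(C(1+\|y\|))$ gives $\theta^T\hat s-y_0\ge\beta^2/(C(1+\|y\|))$. If $s$ is optimal for $\theta$, this is (5). Therefore almost every $\theta$ whose optimal solution is not flat is slow. Since the optimal solution is uniformly distributed, the lemma follows. ∎

### 4.2 Proof of assertion (ii)

Let $B_i$ be the $i$th column of $B$. Under (c),
$$\Phi(e_i,x^s)=\tfrac12\operatorname{off}(B_is^T+sB_i^T).$$
The map $a\mapsto\operatorname{off}(as^T+sa^T)$ is injective. Indeed, a vector in its kernel satisfies $a_is_i+a_js_j=0$ for all $i\ne j$, and there are at least three indices.

Thus, if $s$ is flat, the columns $B_i$ $(i\in\operatorname{supp}x^s)$ span a space of dimension at most $k$, and this space contains $s=Bx^s$. So every flat $s$ lies in the span of some $\min\{k,n\}$ columns. There are at most $\binom{n+k}k$ choices of these columns. A vector in their span is determined by at most $k$ fixed coordinates, so the span contains at most $2^k$ sign vectors. Lemma 4.1 completes the proof. ∎

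### 4.3 Three lemmas

The first lemma shows that, under (b), one term of (7) already determines $\hat s$ modulo a small fixed subspace.

**Lemma 4.2.** *Assume (a) or (b). There is a subspace $E\subset\mathbb R^D$ of dimension at most $k(r+2)$ such that every $s\in S$ satisfies $\hat s\in\mathbb R\,\Phi(x,x)+E$ for some $x\in V_s$.*

*Proof.* Under (a), take $E=\{0\}$. Assume (b). For every feasible solution $X$ of (2), we have $\theta^T\phi(X)\ge\zeta^*(\theta)$ for all $\theta$. By separation, $\phi(X)$ is a convex combination of cut vectors. Hence the symmetric matrix with unit diagonal and off-diagonal part $\phi(X)$ is positive semidefinite.

Let $h(x)=(x^TH_jx)_{0\le j<k}\in\mathbb R^k$. Choose $\xi^1\in V_{s^1},\dots,\xi^p\in V_{s^p}$, with $p\le k$, such that $h(\xi^1),\dots,h(\xi^p)$ span all $h(x)$ with $x\in\bigcup_sV_s$. Let $E$ be the span of

$$\Phi(\xi^l,\xi^l)\quad\text{and}\quad\operatorname{off}\big(s^la^T+a(s^l)^T\big)\qquad(1\le l\le p,\ a\in\mathbb R^{r+1}).$$

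Then $\dim E\le k(r+2)$.

Fix $s$ and $x\in V_s$, and write $h(x)=\sum_lc_lh(\xi^l)$. Put

$$W=xx^T-\sum_lc_l\xi^l(\xi^l)^T,\qquad\bar X=\frac{X_s+\sum_lX_{s^l}}{p+1},\qquad G=\frac{ss^T+\sum_ls^l(s^l)^T}{p+1}.$$

We have $H_j\bullet W=0$ for all $j$, and every rank-one term of $W$ occurs in $\bar X$ with a positive coefficient. Hence $\bar X\pm\epsilon W$ are feasible for (2) when $\epsilon>0$ is small.

Let $Y$ be the symmetric matrix with zero diagonal and $\operatorname{off}Y=\phi(W)$. By the first paragraph, $G\pm\epsilon Y$ are positive semidefinite. Thus $\ker G\subset\ker Y$, and the range of $Y$ lies in the span of $s,s^1,\dots,s^p$. It follows that $Y$ is a linear combination of $ss^T$ and matrices $s^la^T+a(s^l)^T$. Therefore

$$\Phi(x,x)\in\alpha_x\hat s+E\quad\text{for some }\alpha_x\in\mathbb R.$$

If $\alpha_x\ne0$ for some $x\in V_s$, we are done. Otherwise $\hat s\in E$ by (7). ∎

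The second lemma replaces an algebraic cone by a linear subspace of the same dimension. The loss depends on the degree of the cone and on the accuracy, but not on the dimension.

**Lemma 4.3.** *Let $Z\subset\mathbb C^D$ be an irreducible algebraic cone of dimension $d\ge1$ and degree $\Delta$. Let $T\subset Z\setminus\{0\}$ be finite, and let $0<\epsilon\le1$. Then some complex linear subspace $L$ of dimension $d$ satisfies $\operatorname{dist}(a,L)\le\epsilon\|a\|$ for at least $(2\Delta)^{-4/\epsilon^2}|T|$ points $a\in T$.*

*Proof.* Identify $\mathbb C^D$ with $\mathbb R^{2D}$, with real inner product $\langle\cdot,\cdot\rangle$. Let $\sigma$ be the $2d$-dimensional volume measure on the regular part of $Z$. For a regular point $z$, let $P_z$ be the orthogonal projection onto the tangent space, which is a complex subspace of dimension $d$. Since $Z$ is a cone, $P_zz=z$. We use two classical facts.

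- *Volume of balls* (see [4, Chapter 3]). A ball of radius $R$ centered at a point of $Z$ has $\sigma$-measure at least $\pi^dR^{2d}/d!$. The ball of radius $R$ centered at the origin has measure exactly $\Delta\pi^dR^{2d}/d!$.
- *Vanishing first variation* (complex varieties are locally area minimizing [6, 5.4.19]). The tangential divergence of a smooth compactly supported vector field has $\sigma$-integral zero. In particular, for a constant vector $a$ and a smooth compactly supported function $f$,
$$\int\langle\nabla f(z),P_za\rangle\,d\sigma(z)=0.\tag{8}$$

Because the volume grows polynomially, a cutoff extends (8) to Gaussian functions $f$. The same growth bound justifies differentiation under the integral below.

Fix a unit vector $a\in Z$. For $t\ge0$, let

$$F(t)=\frac1{\Delta\pi^d}\int e^{-\|z-ta\|^2}d\sigma(z).$$

Integrating the volume formulas against $2Re^{-R^2}dR$ gives

$$F(0)=1,\qquad F(t)\ge1/\Delta.\tag{9}$$

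Thus $d\mu=\Delta^{-1}\pi^{-d}e^{-\|z\|^2}d\sigma$ is a probability measure that does not depend on $a$. We have $F(t)=\int w_t\,d\mu$, where $w_t(z)=\exp(2t\langle z,a\rangle-t^2)$.

Apply (8) to $f(z)=e^{-\|z-ta\|^2}$ and use $P_zz=z$. This gives
$$\int\langle z,a\rangle w_t\,d\mu=t\int\|P_za\|^2w_t\,d\mu.$$
Consequently,

$$F'(t)=2\int(\langle z,a\rangle-t)\,w_t\,d\mu=-2t\int\|a-P_za\|^2w_t\,d\mu.\tag{10}$$

In particular, $F\le1$, and hence $\int w_t^2\,d\mu=e^{2t^2}F(2t)\le e^{2t^2}$.

Let
$$\Gamma=\{z:\|a-P_za\|\le\epsilon\},\qquad\tau=\epsilon^{-1}\sqrt{\ln(2\Delta)},\qquad\eta=\mu(\Gamma)^{1/2}e^{\tau^2}.$$
By the Cauchy–Schwarz inequality, $\int_\Gamma w_t\,d\mu\le\eta$ for $0\le t\le\tau$. So (10) gives $F'(t)\le-2t\epsilon^2(F(t)-\eta)$ on this interval. Therefore $(F(t)-\eta)e^{\epsilon^2t^2}$ is nonincreasing there, and (9) yields

$$\frac1\Delta\le F(\tau)\le\eta+e^{-\epsilon^2\tau^2}=\eta+\frac1{2\Delta}.$$

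It follows that $\mu(\Gamma)\ge(2\Delta)^{-2-2/\epsilon^2}\ge(2\Delta)^{-4/\epsilon^2}$.

Apply this bound to $a/\|a\|$ for each $a\in T$, and sum. Some regular point $z$ belongs to at least $(2\Delta)^{-4/\epsilon^2}|T|$ of the corresponding sets $\Gamma$. Take $L$ to be its tangent space. ∎

The third lemma shows that few cut vectors lie near a subspace of large codimension.

**Lemma 4.4.** *Let $L\subset\mathbb C^D$ be a complex linear subspace of dimension at most $(1-\gamma/2)D$. Then the set $A=\{s\in S:\operatorname{dist}(\hat s,L)^2\le\gamma D/8\}$ has at most $2^r\exp(-\gamma^2r/2048)$ elements.*

*Proof.* Assume that $A\ne\emptyset$. Let $s$ be uniform on $S$, and let $m(s)$ be its Hamming distance to $A$. Since the coordinates of $\hat s$ are orthonormal,
$$\mathbb E\operatorname{dist}(\hat s,L)^2=D-\dim L\ge\gamma D/2.$$
If $s$ and $s'$ differ in $j$ places, then $\|\hat s-\hat s'\|^2=4j(r+1-j)\le8Dj/r$. Hence
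$$\operatorname{dist}(\hat s,L)\le\sqrt{\gamma D/8}+\sqrt{8Dm(s)/r}.$$
Minkowski's inequality gives $\sqrt{\gamma/2}\le\sqrt{\gamma/8}+\sqrt{8\,\mathbb Em/r}$, that is, $\mathbb Em\ge\gamma r/64$.

Changing one of the $r$ independent signs changes $m$ by at most one. The bounded differences inequality [14] therefore gives
$$\Pr[m=0]\le\exp\big(-2(\mathbb Em)^2/r\big)\le\exp(-\gamma^2r/2048).\qquad∎$$

### 4.4 Proof of assertion (i)

If $k>\gamma r/8$, then $\binom{n+k}k\ge2^{\min\{n,k\}}\ge2^{\gamma r/8}$, and the asserted bound exceeds one. We may thus assume that $k\le\gamma r/8$. In particular, $k\le n$.

Let $E$ be as in Lemma 4.2, and extend $\Phi$ and $E$ to complex scalars. For each set $J$ of $k$ coordinates, let $Z_J$ be the Zariski closure of

$$\{\Phi(a,x)+e:\ a,x\in\mathbb C^n,\ \operatorname{supp}a\subset J,\ e\in E\}.$$

If $s$ is flat and $x\in V_s$, then $\Phi(x,x)=\sum_{i\in\operatorname{supp}x}x_i\Phi(e_i,x)$ is a linear combination of at most $k$ of the vectors $\Phi(e_i,x)$. By Lemma 4.2, the cut vector of every flat $s$ lies in one of the $\binom nk$ sets $Z_J$.

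The set $Z_J$ is the closure of a linear image of $\Sigma\times E$, where $\Sigma$ is the cone of complex $k\times n$ matrices of rank at most one. The cone $\Sigma$ is irreducible, of dimension $n+k-1$ and degree $\binom{n+k-2}{k-1}$ [9, Lecture 18]. Taking the product with a linear space preserves the degree. Taking the closure of a linear image increases neither the dimension nor the degree [10, Lemma 2]. Hence $Z_J$ is an irreducible cone whose dimension $d$ and degree $\Delta$ satisfy

$$d\le n+k(r+3)\le(1-\gamma/2)D,\qquad2\Delta\le2\binom{n+k-2}{k-1}\le\binom{n+k}k.$$

Let $T$ be the set of cut vectors in $Z_J$, and suppose that it is nonempty. All of its points have norm $\sqrt D$. Lemma 4.3 with $\epsilon^2=\gamma/8$, followed by Lemma 4.4, gives

$$|T|\le\binom{n+k}k^{32/\gamma}\,2^r\exp(-\gamma^2r/2048).$$

Summing over the $\binom nk\le\binom{n+k}k^{1/\gamma}$ sets $J$ bounds the number of flat vectors. Lemma 4.1 now gives (i). ∎

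## 5 Concluding remarks

Within the class of Section 3.1 and under condition (a) or (b), the non-attainment and the $1/\lambda$ error seen in [1] are forced by the small number of variables. For a typical objective function, no choice of penalty function removes them while the order stays below $(1-\gamma)r(r+1)/2$. Restricting $\mathcal C$ to a subcone only shrinks the feasible set of (3). Hence the lower bounds also hold for the duals of the corresponding doubly nonnegative relaxations, such as those in [1, 12].

The constants in Theorem 3.1 (i) are not optimized, and that bound is informative only for large $r$. We do not know whether the leading constant $1$ in Theorem 3.4 (vii) remains valid under (a) or (b) alone when $n=o(r^2)$. Our results also do not cover formulations in which the objective coefficients enter the constraints of the CPP, such as those built from optimality conditions.

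## References

[1] N. Arima, S. Kim and M. Kojima. Simplified copositive and Lagrangian relaxations for linearly constrained quadratic optimization problems in continuous and binary variables. Research Report B-469, Tokyo Institute of Technology, 2012.

[2] I. M. Bomze, J. Cheng, P. J. C. Dickinson and A. Lisser. A fresh CP look at mixed-binary QPs: new formulations and relaxations. *Math. Program.*, 166, 159–184, 2017.

[3] S. Burer. On the copositive representation of binary and continuous nonconvex quadratic programs. *Math. Program.*, 120, 479–495, 2009.

[4] E. M. Chirka. *Complex Analytic Sets*. Kluwer, 1989.

[5] D. Cifuentes, S. S. Dey and J. Xu. Sensitivity analysis for mixed binary quadratic programming. arXiv:2312.06714, 2023.

[6] H. Federer. *Geometric Measure Theory*. Springer, 1969.

[7] S. Fiorini, S. Massar, S. Pokutta, H. R. Tiwary and R. de Wolf. Exponential lower bounds for polytopes in combinatorial optimization. *J. ACM*, 62, Article 17, 2015.

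[8] J. Gouveia, P. A. Parrilo and R. R. Thomas. Lifts of convex sets and cone factorizations. *Math. Oper. Res.*, 38, 248–264, 2013.

[9] J. Harris. *Algebraic Geometry: A First Course*. Springer, 1992.

[10] J. Heintz. Definability and fast quantifier elimination in algebraically closed fields. *Theoret. Comput. Sci.*, 24, 239–277, 1983.

[11] G. Huisken. Asymptotic behavior for singularities of the mean curvature flow. *J. Differential Geom.*, 31, 285–299, 1990.

[12] S. Kim, M. Kojima and K.-C. Toh. A Lagrangian-DNN relaxation: a fast method for computing tight lower bounds for a class of quadratic optimization problems. *Math. Program.*, 156, 161–187, 2016.

[13] J. R. Lee, P. Raghavendra and D. Steurer. Lower bounds on the size of semidefinite programming relaxations. *Proc. 47th ACM STOC*, 567–576, 2015.

[14] C. McDiarmid. On the method of bounded differences. In *Surveys in Combinatorics*, Cambridge University Press, 148–188, 1989.

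[15] R. T. Rockafellar. Augmented Lagrange multiplier functions and duality in nonconvex programming. *SIAM J. Control*, 12, 268–285, 1974.

[16] V. Strassen. Die Berechnungskomplexität von elementarsymmetrischen Funktionen und von Interpolationskoeffizienten. *Numer. Math.*, 20, 238–251, 1973.
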